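\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\+}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}

\title{Lifting Convex Quadratic Programs with One Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex quadratic program (QP) can be compressed along any equitable
partition without changing its optimum. This theorem of Mladenov, Kleinhans
and Kersting holds even when no permutation of the variables is a symmetry,
which seems to put it beyond the elementary argument for symmetric convex
problems. Here we show that the smallest case of that argument suffices.
Reflecting every variable through the mean of its class leaves the objective
unchanged, and the class average is the midpoint of a point and its
reflection. The proof takes a few lines. It needs no eigenvectors,
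derivatives or multipliers, and no cancellation of mixed terms.
\end{abstract}

\section{Introduction}

The most basic link between symmetry and convexity is that an even convex
function is smallest at the origin, because the origin lies halfway between
$t$ and $-t$. Averaging over a group of symmetries extends this observation,
and it explains why interchangeable variables of a convex program may be
merged.

\citet{mkk16,mkk17} proved that in a convex QP one may merge more than the
interchangeable variables. It is enough that the data commute, in a suitable
sense, with the matrices that average over classes of variables and
constraints. Such a \emph{fractional symmetry} need not come from any group
of permutations. Accordingly, they set the group argument aside and used a
spectral one.

Here, we observe that a group is present nonetheless. If $X$ is the averaging
matrix, then their hypothesis on the objective says exactly that the objective
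is invariant under the reflection $2X-I$. It is thus an even function of the
deviation from the class means, and is smallest when that deviation vanishes.
This proves their main theorem \citep[Thm.~1]{mkk16} under its original
hypotheses, without appeal to any earlier result.

We first discuss the existing proofs and fix notation. We then give the new
proof and its geometric meaning, and finish with a numerical example.

\section{Prior Art}

Group averaging is a classical tool in convex optimization, see
e.g.~\citep{gp04}. \citet{gkms14} showed that for linear programs the orbits
of a group can be replaced by equitable partitions. Their one-line
feasibility argument was reused by \citet{mkk16}, and we reuse it too. What
remains to be shown for QPs is that averaging does not increase the objective.

We know of three routes to this inequality. \citet{mkk16} diagonalize the
quadratic form and the averaging matrix in a common orthonormal basis, and
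then bound the eigenvalues of the latter. \citet{zc26}, who cover
differentiable convex programs, set up an auxiliary minimization with
prescribed class sums and show through its Lagrangian that the average is
optimal. The third route, the shortest of them, is Pythagorean: split the
point into its average and a residual, expand the quadratic form, show that
the mixed term vanishes, and discard the residual term. To our recollection,
the second route occurs earlier in the work of \citet{chen25} on graph neural
networks, and the third in that of \citet{wu25}.

Our ingredients are old as well. The matrix $2X-I$ is the one behind the
graph switching of \citet{gm82}, which relies on its commuting with an
equitably partitioned matrix. For a single class it is the inversion about
the average of \citet{grover96}. Writing a projection as an average of
isometries is a standard device in matrix analysis, see
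e.g.~\citep{bhatia00}. Our contribution is only to apply this reflection to
the lifting theorem, which we have not seen done before.

\section{Exact Symmetries of Convex Quadratic Programs}

A {\bf convex quadratic program} $(Q,\+c,A,\+b)$ asks to minimize the convex
function
\[
  J(\+x)=\+x^TQ\+x+\+c^T\+x
  \qquad\text{over all } \+x\in\mathbb{R}^n \text{ with } A\+x\le\+b,
\]
where $Q$ is symmetric and positive semidefinite. Following \citet{mkk16}, a
partition $\mathcal P$ of the variables is a {\bf lifting partition} if some
optimal solution is constant on each class of $\mathcal P$, provided that
there is an optimal solution at all.

The {\bf partition matrix} $X^{\mathcal P}$ has $(i,j)$ entry $1/|P|$ if $i$
and $j$ lie in a common class $P$, and $0$ otherwise. It is symmetric and has
nonnegative entries. It replaces each coordinate of a vector by the mean over
its class. Doing so twice changes nothing further, so
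$(X^{\mathcal P})^2=X^{\mathcal P}$.

Call a matrix $H$ an {\bf exact symmetry of the objective} if
$J(H\+x)=J(\+x)$ for all $\+x$. We do not ask that $H$ be a permutation, nor
that it preserve the feasible set. For such an $H$, the definition of
convexity reads
\begin{equation}\label{eq:mid}
  J\Bigl(\frac{\+x+H\+x}{2}\Bigr)\le\frac{J(\+x)+J(H\+x)}{2}=J(\+x).
\end{equation}

\section{Fractional Symmetry as a Reflection}

We now prove the lifting theorem, and afterwards interpret the reflection in
terms of the data that generate $Q$.

\medskip\noindent
{\bf Equitable Partitions Are Lifting Partitions:}
Conditions (a) and (b) below are those of \citet[Thm.~1]{mkk16}.

\begin{theorem}\label{thm:lift}
Let $(Q,\+c,A,\+b)$ be a convex QP. Let $X$ be the matrix of a partition
$\mathcal P$ of its variables, and $Y$ the matrix of a partition of its
constraints. Suppose that
\[
  \text{\rm(a)}\ \ XQ=QX,\ \ \+c^TX=\+c^T;
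  \qquad\qquad
  \text{\rm(b)}\ \ YA=AX,\ \ Y\+b=\+b .
\]
Then for every feasible $\+x$, the class average $X\+x$ is feasible and
$J(X\+x)\le J(\+x)$. In particular, $\mathcal P$ is a lifting partition.
\end{theorem}

\begin{proof}
The matrix $H=2X-I$ is symmetric, and $H^2=I$ because $X^2=X$. By (a),
\[
  H^TQH=QH^2=Q \qquad\text{and}\qquad \+c^TH=\+c^T,
\]
so $J(H\+x)=J(\+x)$. As $X\+x$ is the midpoint of $\+x$ and $H\+x$,
convexity gives $J(X\+x)\le J(\+x)$. As $Y$ has nonnegative entries, (b)
gives $AX\+x=YA\+x\le Y\+b=\+b$. So if $\+x$ is optimal, then $X\+x$ is
optimal too, and it is constant on each class.
\end{proof}

Three remarks are in order. First, the theorem also covers infeasible and
unbounded programs: restricting to vectors that are constant on classes never
changes the infimum.

Second, the reflection only restates hypothesis (a). Indeed, if
$J(H\+x)=J(\+x)$ for all $\+x$, then comparing quadratic and linear terms
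gives $HQH=Q$ and $\+c^TH=\+c^T$. Hence $QH=HQ$, and (a) follows from
$X=(I+H)/2$.

Third, once the hypothesis is restated, the required inequality is the
definition of convexity, Eq.~\ref{eq:mid}. This is where the simplification
lies. The spectral theorem of the first route disappears, and so do the
auxiliary program and the optimality conditions of the second. The saving
over the Pythagorean route is smaller, since that route is already short, and
multiplying out Eq.~\ref{eq:mid} leads back to its identity
$J(\+x)-J(X\+x)=(\+x-X\+x)^TQ(\+x-X\+x)$. Our proof shows that this expansion
is unnecessary, as it only rederives a convexity that was assumed. For the
same reason, the argument holds unchanged for every $H$-invariant objective
with convex sublevel sets, even one that has no gradient and no quadratic
form to expand.

\medskip\noindent
{\bf Geometry of the Reflection:}
Nothing in this paragraph is needed for Thm.~\ref{thm:lift}. Suppose that
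$Q=BB^T$, where the rows of $B$ are data points. Then $HB$ arises by
reflecting each point through the centroid of its own class. It turns out
that $XQ=QX$ precisely when one reflection of the whole space moves all the
points in this way. The equivalence of (i) and (iii) below is due to
\citet[Thm.~2]{mkk16} for $B$ of full column rank. We do not need that
assumption.

\begin{theorem}\label{thm:geo}
Let $B\in\mathbb{R}^{n\times k}$ and $Q=BB^T$, and let
$X\in\mathbb{R}^{n\times n}$ be symmetric and idempotent. The following are
equivalent:
{\rm(i)} $XQ=QX$;
{\rm(ii)} $(2X-I)B=BO$ for some symmetric orthogonal matrix $O$;
{\rm(iii)} $XB=BR$ for some symmetric matrix $R$.
\end{theorem}

\begin{proof}
{\bf (i)$\Rightarrow$(ii):} Let $R$ be the orthogonal projection onto the
span of the rows of $XB$. The rows of $(I-X)B$ are orthogonal to this span,
since $(I-X)B(XB)^T=(I-X)QX=0$. Hence $BR=XBR+(I-X)BR=XB$, and we take
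$O=2R-I$.
{\bf (ii)$\Rightarrow$(iii):} Take $R=(I+O)/2$.
{\bf (iii)$\Rightarrow$(i):} The matrix $XQ=BRB^T$ is symmetric, so it
equals its transpose $QX$.
\end{proof}

\section{Numerical Illustration}

A small instance shows why the reflection is missed if one looks only for
symmetries of the whole program. Minimize
\[
  J(\+x)=\|\+x\|^2+(x_1-x_2)^2+2(x_2-x_3)^2-2(x_1+x_2+x_3)
\]
subject to $\+x\ge\+0$. Put all variables in one class and all constraints in
one class. Then
\[
  Q=\begin{pmatrix}2&-1&0\\-1&4&-2\\0&-2&3\end{pmatrix},\quad
  X=Y=\frac13\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix},\quad
  H=\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}.
\]
The rows and columns of $Q$ sum to $1$ and $\+c$ is constant, so (a) holds.
Since $A=-I$ and $\+b=\+0$, so does (b). The diagonal entries of $Q$ are
distinct, hence no permutation other than the identity preserves $J$.

The feasible point $(3,0,0)^T$ has the reflection $(-1,2,2)^T$. Both have
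value $12$, and their midpoint $(1,1,1)^T$ has value $-3$. The reflected
point is infeasible, so $H$ is not a symmetry of the program. This does no
harm, because $J$ is convex on all of $\mathbb{R}^n$ and only the midpoint
has to be feasible.

\section{Conclusions}

The partition matrix of a fractional symmetry is the average of two exact
symmetries of the objective, $I$ and $2X-I$. Passing from linear to convex
quadratic programs therefore costs a single use of the definition of
convexity. The same reflection describes the fractional symmetries of a Gram
matrix in terms of its data points, whatever their rank.

\end{document}
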